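# Ultra-fast feature learning with many outputs: two-layer networks learn a power of the teacher distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Variable Projection (VarPro) training of two-layer neural networks with many outputs. For a single output and a regular teacher, Barboni, Peyré and Vialard related this dynamic to a weighted ultra-fast diffusion, which does not depend on the activation and converges to the teacher feature distribution. We show that both properties are lost when the student has to reproduce all the neurons of a wide teacher. As the regularization $\lambda$ vanishes, the features follow an ultra-fast diffusion whose exponent is set by the activation, and they converge to a *power* of the teacher density. For ReLU networks with a linear skip connection and Gaussian inputs in $\mathbb R^d$, this power is $(d+2)/(d+5)$. Varying the regularity of the teacher's outer weights produces every diffusion exponent in $(1,2]$. The limit is quantitative, uniform in time, and needs no regularity assumption on the training trajectory. It holds for randomly initialized finite networks, for which we identify the exact order of the width needed to reach the optimal distillation risk.

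## 1 Introduction

The hidden layer of a neural network rarely serves a single prediction. It is shared between many outputs in multi-task learning [2]. In *feature distillation*, a small student is trained to reproduce, through a readout, all the hidden units of a large teacher [21]. In both cases one hopes that the student acquires the features of the teacher.

For a single output, theory supports this hope. In the mean-field description of two-layer networks [6], the hidden layer is a probability distribution of features. Barboni, Peyré and Vialard [4] studied its evolution when the outer layer is eliminated by ridge regression. Under regularity assumptions, they showed that it follows a *weighted ultra-fast diffusion* in the limit of small regularization. The activation does not appear in this equation, whose equilibrium is the teacher distribution.

We ask here which features are learned when the student must fit each neuron of the teacher instead of their average. Every target is then represented by a Dirac mass, so the unregularized risk of [4] is infinite at every density. We show that a limit exists after renormalization, and that it drives the student to a distribution different from the teacher's.

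### 1.1 Multi-output networks and two-timescale learning

Let the parameter space $\Omega$ be a closed connected Riemannian manifold of dimension $n$, on which a compact Lie group $G$ acts transitively by isometries. Densities are taken with respect to the uniform probability $\pi$. Given a feature map $\phi$ and a data distribution $\rho$, set
$$\Phi\star\nu=\int_\Omega\phi(\omega,\cdot)\,d\nu(\omega),\qquad \kappa(\omega,\omega')=\int\phi(\omega,x)\phi(\omega',x)\,d\rho(x).$$

**Assumption 1 (Activation).** The kernel $\kappa$ is $G$-invariant. Its integral operator on $L^2(\pi)$ is $\Lambda^{-m}$, where $m>n+2$ and $\Lambda$ is a positive definite, self-adjoint, classical elliptic pseudodifferential operator of order one.

The number $m$ measures the smoothness of the activation. Appendix A checks the assumption for ReLU networks with a skip connection, where $\Omega=\mathbb S^{d-1}/\{\pm1\}$ and $m=d+2$, and for Laplace radial basis functions on the torus.

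We write $\|f\|_s=\|\Lambda^sf\|_{L^2(\pi)}$ for the norm of the Sobolev space $H^s$. The reproducing kernel Hilbert space of $\kappa$ is $\mathcal H=H^{m/2}$, and $\Phi\star$ extends to an isometry from $\mathcal H^*=H^{-m/2}$ into $L^2(\rho)$.

**Variable Projection.** Each output has a target $\Phi\star\nu$ with $\nu\in\mathcal H^*$. We regard $\nu$ as a square-integrable random variable and write $\mathbf E$ for the average over outputs. The outputs share the feature distribution $\mu\in\mathcal P(\Omega)$, and each has its own outer weights $u$. Eliminating these weights [10] gives the *reduced risk*
$$\mathcal L^\lambda(\mu)=\mathbf E\min_{u\in L^2(\mu)}\Big\{\frac1{2\lambda}\|\Phi\star(u\mu-\nu)\|^2_{L^2(\rho)}+\|u\|^2_{L^2(\mu)}\Big\}.\tag{1}$$
For deterministic $\nu$ this is the functional of [4]. The VarPro dynamic is its Wasserstein gradient flow. It depends on the teacher only through the covariance $\Sigma(f)=\mathbf E\langle\nu,f\rangle^2$.

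**Assumption 2 (Teacher).** There are a smooth positive probability density $w$ and a number $\sigma>(n-m)/2$ such that $\Sigma(f)=\|\sqrt w\,f\|_{-\sigma}^2$.

**Examples of teachers.** Let $\bar\mu$ be a smooth positive teacher density.

- *Feature distillation.* The targets are the teacher's neurons, that is $\nu=\delta_{\bar\omega}$ with $\bar\omega\sim\bar\mu$. Then $\sigma=0$ and $w=\bar\mu$.
- *Random outer weights.* Let $\nu=\bar M^{-1/2}\sum_{i\le\bar M}\pm\delta_{\bar\omega_i}$, with independent signs and features $\bar\omega_i\sim\bar\mu$. Again $\sigma=0$ and $w=\bar\mu$.
- *Correlated outer weights.* Let $\nu$ be the image of white noise by $\sqrt w\,\Lambda^{-\sigma}$. The lower bound on $\sigma$ says exactly that the targets are square-integrable. When $\sigma>n/2$, $\nu$ is a function and $\mathbf E\nu^2\propto w$.

Teachers with finitely many neurons and outputs are treated as perturbations of these models.

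**The limiting equation.** With $\beta_+=\max(\beta,0)$, define
$$\beta=n-2\sigma,\qquad r=2-\frac{\beta_+}{m}\in(1,2],\qquad \mu_\star=\frac{w^{1/r}}{\int w^{1/r}d\pi}.\tag{2}$$
We prove that, after a change of time unit, the VarPro dynamic converges to
$$\partial_tq=-\operatorname{div}\big(q\,\nabla(w\,q^{-r})\big).\tag{3}$$
This is the gradient flow of $\mathcal F^0(q)=\frac1{r-1}\int w\,q^{1-r}d\pi$, and its equilibrium is $\mu_\star$. For $\sigma>n/2$ it is the quadratic equation of [4], with the modulus of the teacher measure replaced by $(\mathbf E\nu^2)^{1/2}$. For $\sigma<n/2$, both the exponent and the equilibrium depend on the activation.

### 1.2 Contributions and related works

**Contributions.** Under Assumptions 1 and 2 we obtain the following results.

- Minimizers of $\mathcal L^\lambda$ converge to $\mu_\star$ as $\lambda\to0$ (Theorem 1). The optimal regularized risk $\lambda\min\mathcal L^\lambda$ has order $\lambda^{r-1}$, up to a logarithm if $\sigma=n/2$. The diffusion exponent can thus be read from the scaling law of the risk.
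- The VarPro dynamic converges to (3), uniformly over $t\ge0$ and at an explicit rate (Theorem 2). Nothing is assumed about the trajectory.
- The same holds for finite networks with independent initial features (Theorem 3). When distilling a sufficiently wide teacher, the student attains the optimal risk to leading order if and only if its width satisfies $M\lambda^{n/m}\to\infty$.
- A ReLU student distilling $\bar\mu$ learns a density proportional to $\bar\mu^{(d+2)/(d+5)}$ (Corollary 1). For instance, a teacher proportional to $\exp(\omega^\top S\omega)$ is learned with $S$ multiplied by $(d+2)/(d+5)$.

**Two-timescale learning.** The closest work is [4]. Its diffusion limit [4, Sec. 5.2] concerns one positive teacher measure and assumes a source condition along the trajectories, uniformly in $\lambda$. It is local in time and has no rate. The particle estimate of [4, Sec. 4.1] grows like $e^{Ct/\lambda^2}$. Our teachers form a different class, since Assumption 2 excludes a covariance of rank one. Noisy two-timescale dynamics are analyzed in [25, 28]. Rates for kernel discrepancy flows and shallow ReLU networks, without elimination of the outer layer, are obtained in [7].

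**Leverage scores and optimal design.** For $\sigma=0$, $\mathcal L^\lambda(\mu)$ is the integral against $w$ of the ridge leverage score of $\mu$, which governs random feature approximation [3]. Pauwels, Bach and Vert [20] showed that for Sobolev kernels on $\mathbb R^n$ this score behaves pointwise like $\lambda^{-n/m}\mu^{n/m-1}$. The form of $\mathcal F^0$ for $\sigma=0$ can be read from their result, which concerns a fixed density.

The same functional is, up to the factor $2\lambda$, the integrated posterior variance of a Gaussian process observed with design $\mu$. Wasserstein gradient flows of such A-optimality criteria were proposed in [14, 16]. Powers of a density are familiar as static optima in regression design [18] and in quantization [11]. We know of no earlier derivation of a diffusion limit for these flows.

**Nonlocal approximation of diffusions.** Equation (3) is studied in [13]. Mollified particle approximations of fast diffusions are constructed in [5, 8]. Our proof follows the relative, or modulated, energy method [9, 24], in which a commutator estimate controls the energy under transport by a smooth field. Agazzi, Bruno, Pasqualotto and Rigollet [1] combined this method with the decay of the regular solution to obtain time-uniform particle bounds for a nonlocal heat flow on the circle. We use the same mechanism for long times.

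The main new estimate is Proposition 3. It is a transport bound, uniform in $\lambda$, for an energy that depends on an arbitrary measure through a resolvent.

### 1.3 Mathematical preliminaries and notations

We set $A=\Lambda^m$ and $\varepsilon=2\lambda=h^m$, so that $h$ is the length scale resolved by the ridge regression. We always take $h$ sufficiently small. The constants $c,C>0$ do not depend on $h$, on the measure $\mu$, or on the sizes of the networks. The Wasserstein-1 distance is denoted by $\mathcal W_1$.

A set of smooth densities is a *regular family* if it is bounded in every $\mathcal C^k$ and uniformly bounded away from zero. Constants and the upper bound on $h$ may depend on the family. Our rates are expressed with
$$\eta=\begin{cases}1/|\log h|&\text{if }\beta=0,\\ h|\log h|&\text{if }\beta=1\text{ and }\sigma\ne0,\\ h^{\min(1,|\beta|)}&\text{otherwise.}\end{cases}$$
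Thus $h\le\eta$, with equality for feature distillation.

We use three classical facts.

**(F1)** $\Lambda^s$ is a pseudodifferential operator of order $s$ [23]. Let $L$ have order $s'$, let $f$ be a smooth function and let $b$ be a smooth vector field. Then the operators
$$f:H^s\to H^s,\qquad [L,f]:H^s\to H^{s-s'+1},\qquad [L,b\cdot\nabla]:H^s\to H^{s-s'}$$
have norms at most $C\|f\|_{\mathcal C^k}$ or $C\|b\|_{\mathcal C^k}$, for some $C$ and $k$ depending on $L$ and $s$ [26].

**(F2)** The eigenvalues $\ell_j$ of $\Lambda$ satisfy $\#\{j:\ell_j\le\tau\}=c_0\tau^n+O(\tau^{n-1})$ with $c_0>0$ [12].

**(F3)** $\mathcal H$ embeds in $\mathcal C^{1,\alpha}$ for some $\alpha>0$, so $\omega\mapsto\delta_\omega\in\mathcal H^*$ is $\mathcal C^1$. The eigenspaces of $\Lambda$ are $G$-invariant, so $\langle\delta_\omega,F(\Lambda)\delta_\omega\rangle=\sum_jF(\ell_j)$ for every $\omega$ and every $F\ge0$.

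## 2 Reduced risk of a multi-output network

We normalize the reduced risk by
$$\mathcal F^\lambda=\frac{\mathcal L^\lambda}{Z},\qquad Z=Z_2(1),\qquad Z_k(y)=\sum_j\ell_j^{-2\sigma}(\varepsilon\ell_j^m+y)^{-k}.$$
This section gives an exact formula for the Bregman divergence of $\mathcal F^\lambda$, and then its limit on smooth densities.

### 2.1 Dual formulation and relative risk

For a finite nonnegative measure $\mu$, the operator $T_\mu f=\varepsilon Af+f\mu$ is an isomorphism from $\mathcal H$ to $\mathcal H^*$. Its inverse $R_\mu$ has norm at most $1/\varepsilon$. Consider the dual quadratic forms
$$Q_\mu(f)=\varepsilon\|f\|_{\mathcal H}^2+\int f^2d\mu,\qquad Q_\mu^*(z)=\langle z,R_\mu z\rangle,$$
and the *pressure*
$$p_\mu(\omega)=Z^{-1}\,\mathbf E\big[(R_\mu\nu)(\omega)^2\big]=Z^{-1}\Sigma(R_\mu\delta_\omega).$$
The *relative risk* of $\mu$ with respect to $q$ is
$$\mathcal B(\mu|q)=\mathcal F^\lambda(\mu)-\mathcal F^\lambda(q)+\int p_q\,d(\mu-q).$$

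**Lemma 1.** We have $\mathcal L^\lambda(\mu)=\mathbf E\,Q_\mu^*(\nu)$, and the first variation of $\mathcal F^\lambda$ at $\mu$ is $-p_\mu$. Moreover,
$$\mathcal B(\mu|q)=Z^{-1}\,\mathbf E\,Q_\mu^*\big(u\,(\mu-q)\big),\qquad\text{where }u=R_q\nu.\tag{4}$$

*Proof.* The function $f=R_\mu\nu$ satisfies $\varepsilon^{-1}A^{-1}(f\mu-\nu)+f=0$, which is the optimality condition in (1). The optimal value is $Q_\mu(f)=Q_\mu^*(\nu)$. The first variation follows by differentiating the inverse of $T_\mu$.

For (4), note that $u(\mu-q)=T_\mu u-\nu$. Hence
$$Q_\mu^*\big(u(\mu-q)\big)=Q_\mu(u)-2\langle\nu,u\rangle+Q_\mu^*(\nu).$$
We conclude using $Q_\mu(u)=Q_q(u)+\int u^2d(\mu-q)$ and $Q_q(u)=\langle\nu,u\rangle=Q_q^*(\nu)$. ∎

### 2.2 Small regularization on smooth densities

The exponent $r$ comes from the following computation.

**Lemma 2.** $Z$ has order $h^{-\beta}$, $|\log h|$ or $1$ according as $\beta>0$, $\beta=0$ or $\beta<0$. For every $j\ge0$, locally uniformly in $y>0$,
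$$\frac{d^j}{dy^j}\Big(\frac{Z_1(y)}Z-\frac{y^{1-r}}{r-1}\Big)=O(\eta).$$
In particular $Z_k(y)\le CZ$ for each $k\ge1$, and $Z_2(y)/Z=y^{-r}+O(\eta)$ with all derivatives.

*Proof.* Let $\mathcal N(\tau)=\sum_{\ell_j\le\tau}\ell_j^{-2\sigma}$. Summation by parts in (F2) gives, for some $c_1>0$ and all $\tau>0$,
$$\mathcal N(\tau)=\begin{cases}c_1\tau^\beta+O\big((1+\tau)^{(\beta-1)_+}\big)&\text{if }\beta>0,\\ c_1\log(1+\tau)+O(1)&\text{if }\beta=0,\\ c_1+O\big(\tau^{-\min(1,|\beta|)}\big)&\text{if }\beta<0.\end{cases}$$
If $\beta=1$ and $\sigma\ne0$, the remainder has an extra factor $\log(2+\tau)$. We insert this in
$$Z_k(y)=-\int_0^\infty\mathcal N(s/h)\,\partial_s(s^m+y)^{-k}\,ds.$$
The weight is $O(\min(s^{m-1},s^{-m-1}))$ and $\beta<m$, so all the integrals converge.

For $\beta\le0$ we obtain $Z_k(y)=c_h(y^{-k}+O(\eta))$, with $c_h=c_1|\log h|$ or $c_h=c_1$. For $\beta>0$ we obtain
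$$Z_k(y)=c_1\beta h^{-\beta}\big(I_k(y)+O(\eta)\big),\qquad I_k(y)=\int_0^\infty\frac{s^{\beta-1}\,ds}{(s^m+y)^k}.$$
By scaling, $I_1(y)=I_1(1)\,y^{1-r}$, and thus $I_2(1)=(r-1)I_1(1)$. The result follows from $Z_1^{(j)}=(-1)^jj!\,Z_{j+1}$ and the same identity for $I_1$. ∎

We now pass to variable densities by freezing coefficients. Define
$$\xi_q=p_q-w\,q^{-r}.$$

**Proposition 1.** Let $q$ range in a regular family. For every $k$ there are $k'$ and $C$ such that, for every smooth $\psi$,
$$\|\xi_q\|_{\mathcal C^k}\le C\eta,\qquad \Big\|\frac d{d\theta}\Big|_{\theta=0}\xi_{q+\theta\psi}\Big\|_{\mathcal C^k}\le C\eta\,\|\psi\|_{\mathcal C^{k'}}.$$
Moreover, $|\mathcal F^\lambda(q)-\mathcal F^0(q)|\le C\eta$.

*Proof.* *Step 1: resolvent bounds.* We claim that for every real $s$,
$$\|R_q\|_{H^s\to H^s}+\|\varepsilon R_q\|_{H^{s-m}\to H^s}\le C.\tag{5}$$
The first term is bounded for $s=0$, because $\varepsilon A+q\ge\min q$. Let $X_i$ be the vector fields generated by a basis of the Lie algebra of $G$. They span each tangent space and commute with $A$. On smooth functions we therefore have
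$$X_iR_q=R_qX_i-R_q(X_iq)R_q.$$
This bounds the first term for $s\in\mathbb N$ by induction, and for all $s$ by duality and interpolation. The second bound follows from $\varepsilon AR_q=I-qR_q$.

*Step 2: freezing.* Fix $\omega$. Put $y=q(\omega)$, $R=(\varepsilon A+y)^{-1}$ and $g_j=R^j\delta_\omega$. By (F3) and Lemma 2,
$$\|g_j\|^2_{-\sigma}=Z_{2j}(y)\le CZ\qquad(j\ge1).$$
For smooth $f$ we have $fR=Rf+\varepsilon R[A,f]R$, and so
$$fg_j=R(fg_{j-1})+\varepsilon R[A,f]g_j.$$
The spectral theorem gives $\|\varepsilon R\|_{H^{s-m+1}\to H^s}\le Ch$. If $f(\omega)=0$, then $fg_0=0$, and induction with (F1) yields
$$\|fg_j\|_{-\sigma}\le Ch\sqrt Z\,\|f\|_{\mathcal C^{k'}}.$$
We also have $R_qg_{j-1}-g_j=-R_q(q-y)g_j$, whose norm in $H^{-\sigma}$ is thus at most $Ch\sqrt Z$ by (5). Applying these two estimates alternately, we get for smooth $f_1,\dots,f_j$
$$\big\|f_1R_q\cdots f_jR_q\delta_\omega-f_1(\omega)\cdots f_j(\omega)\,g_j\big\|_{-\sigma}\le Ch\sqrt Z\prod_i\|f_i\|_{\mathcal C^{k'}}.\tag{6}$$

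*Step 3: derivatives.* Let $a=\sqrt w$ and $\gamma_\theta=e^{\theta_1X_{i_1}}\cdots e^{\theta_kX_{i_k}}\in G$. Set $q_\theta=(q+\theta_0\psi)\circ\gamma_\theta$ and $a_\theta=a\circ\gamma_\theta$. By invariance and (F3),
$$\begin{aligned}Z\,p_{q+\theta_0\psi}(\gamma_\theta\omega)&=\big\|a_\theta\,(\varepsilon A+q_\theta)^{-1}\delta_\omega\big\|_{-\sigma}^2,\\ \big(w\,Z_2(q+\theta_0\psi)\big)(\gamma_\theta\omega)&=\big\|a_\theta(\omega)\,(\varepsilon A+q_\theta(\omega))^{-1}\delta_\omega\big\|_{-\sigma}^2.\end{aligned}$$
Differentiate at $\theta=0$, at most once in each variable. The first line gives a finite sum of inner products of two vectors of the form $f_1R_q\cdots f_jR_q\delta_\omega$. The second gives the same sum with all coefficients frozen at $\omega$.

By (6), the two sums differ by $O(hZ)$. If we differentiate in $\theta_0$, each term contains exactly one factor linear in $\psi$, and the difference is $O(hZ\|\psi\|_{\mathcal C^{k'}})$ for a larger $k'$. Lemma 2 now gives both estimates on $\xi_q$.

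*Step 4: the value.* The commutation identity of Step 2 gives
$$\mathcal L^\lambda(\pi)=\operatorname{tr}(a\Lambda^{-2\sigma}aR_\pi)=\operatorname{tr}(a\Lambda^{-2\sigma}R_\pi a)+\operatorname{tr}\big(a\Lambda^{-2\sigma}R_\pi\,\varepsilon[A,a]R_\pi\big).$$
The first trace equals $Z_1(1)$ by (F3). The second is $O(hZ_1(1))$, since $\|\varepsilon[A,a]R_\pi\|_{L^2\to L^2}\le Ch$. Hence $\mathcal F^\lambda(\pi)=\mathcal F^0(\pi)+O(\eta)$. We conclude by integrating the first variation of $\mathcal F^\lambda-\mathcal F^0$, which is $-\xi$, along the segment from $\pi$ to $q$. ∎

## 3 Minimizers of the reduced risk

Proposition 1 says nothing about rough measures, such as minimizers or the feature distributions of finite networks. We reach them through the relative risk.

### 3.1 Coercivity of the relative risk

Let $k_0=\lceil m/2\rceil$ and $|\varphi|_h=\max_{0\le k\le k_0}h^k\|\varphi\|_{\mathcal C^k}$. The relative risk controls $\mu-q$ down to the scale $h$.

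**Lemma 3.** Let $q$ range in a regular family. For every $\mu\in\mathcal P(\Omega)$ and every smooth $\varphi$,
$$\Big|\int\varphi\,d(\mu-q)\Big|\le C|\varphi|_h\sqrt{\mathcal B(\mu|q)},\qquad \mathcal W_1(\mu,q)\le C\big(h+\sqrt{\mathcal B(\mu|q)}\big).$$

*Proof.* By Proposition 1, $p_q$ is bounded away from zero and bounded in $\mathcal C^{k_0}$. Thus $\psi=\varphi/p_q$ satisfies $|\psi|_h\le C|\varphi|_h$. With $u=R_q\nu$, the Cauchy–Schwarz inequality and (4) give
$$\Big|\int\varphi\,d(\mu-q)\Big|=Z^{-1}\big|\mathbf E\langle u(\mu-q),\psi u\rangle\big|\le\sqrt{\mathcal B(\mu|q)}\,\big(Z^{-1}\mathbf E\,Q_\mu(\psi u)\big)^{1/2}.$$

We bound the two parts of $Q_\mu(\psi u)$. First,
$$Z^{-1}\mathbf E\int\psi^2u^2d\mu=\int\psi^2p_q\,d\mu\le C|\psi|_h^2.$$
Next, multiplication by $\psi$ is bounded by $C|\psi|_h$ for the norm $\|(1+h\Lambda)^s\cdot\|_0$. This holds for $s=0$ and $s=k_0$ by the Leibniz rule, and for $s=m/2$ by interpolation. Therefore $\varepsilon\|\psi u\|_{\mathcal H}^2\le C|\psi|_h^2\,Q_q(u)$. Since $Z^{-1}\mathbf E\,Q_q(u)=\mathcal F^\lambda(q)\le C$, the first inequality follows.

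For the second, let $\varphi$ be 1-Lipschitz and vanish at some point. Mollifying it at scale $h$ in charts gives $\varphi_h$ with $\|\varphi-\varphi_h\|_\infty\le Ch$ and $|\varphi_h|_h\le C$. ∎

### 3.2 Convergence of minimizers

The map $\mu\mapsto T_\mu$ is Lipschitz for $\mathcal W_1$ by (F3). Hence $\mathcal F^\lambda$ is continuous on the compact set $\mathcal P(\Omega)$ and attains its minimum.

**Theorem 1.** Every minimizer $\mu^\lambda$ of $\mathcal L^\lambda$ satisfies $\mathcal W_1(\mu^\lambda,\mu_\star)\le C\eta$, and $\min\mathcal F^\lambda=\mathcal F^0(\mu_\star)+O(\eta)$. If $\mu$ is supported on at most $M$ points, then
$$\mathcal F^\lambda(\mu)-\min\mathcal F^\lambda\ge c\,(1+Mh^n)^{-2k_0/n}-C\eta^2.\tag{7}$$

*Proof.* The function $w\mu_\star^{-r}$ is constant. By Proposition 1 and Lemma 3, every $\mu$ therefore satisfies
$$\mathcal F^\lambda(\mu)-\mathcal F^\lambda(\mu_\star)=\mathcal B(\mu|\mu_\star)-\int\xi_{\mu_\star}\,d(\mu-\mu_\star)\ge\tfrac12\mathcal B(\mu|\mu_\star)-C\eta^2.$$
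It follows that $\mathcal B(\mu^\lambda|\mu_\star)\le C\eta^2$ and $\min\mathcal F^\lambda=\mathcal F^\lambda(\mu_\star)+O(\eta^2)$. This gives the first two claims.

For (7), take $s=c'M^{-1/n}$, with $c'$ so small that the $s$-neighborhood of any $M$ points has $\mu_\star$-measure at most $1/2$. Choose a smooth $\varphi$ with values in $[0,1]$, equal to one on $\operatorname{supp}\mu$, supported in its $s$-neighborhood, and with $\|\varphi\|_{\mathcal C^k}\le Cs^{-k}$. Then $\int\varphi\,d(\mu-\mu_\star)\ge1/2$ and $|\varphi|_h\le C(1+Mh^n)^{k_0/n}$. Lemma 3 gives the required lower bound on $\mathcal B(\mu|\mu_\star)$. ∎

## 4 Training with gradient flow

### 4.1 The VarPro flow for $\lambda>0$

To include finite teachers, we allow training on an arbitrary square-integrable $\hat\nu\in\mathcal H^*$, with covariance $\hat\Sigma$. We write $\hat{\mathcal F}^\lambda$ and $\hat p_\mu$ for the corresponding risk and pressure, normalized by the same number $Z$. The distance to Assumption 2 is measured by
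$$\zeta=\lambda^{-2}\sup_{\|f\|_{\mathcal H}\le1}|\hat\Sigma(f)-\Sigma(f)|.$$

**Lemma 4.** (i) Let $(\mu_t)$ be a narrowly continuous weak solution of $\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0$, with $v$ continuous in $(t,\omega)$. Then
$$\frac d{dt}\hat{\mathcal F}^\lambda(\mu_t)=-\int\nabla\hat p_{\mu_t}\cdot v_t\,d\mu_t.$$
(ii) We have $\|\hat p_\mu-p_\mu\|_{\mathcal C^1}\le C\zeta$ for every $\mu$. The oscillation of $\hat{\mathcal F}^\lambda-\mathcal F^\lambda$ over $\mathcal P(\Omega)$ is at most $C\zeta$.

*Proof.* (i) By (F3), $t\mapsto T_{\mu_t}$ is $\mathcal C^1$ in operator norm, with $\langle\dot Tf,f\rangle=\int\nabla(f^2)\cdot v_t\,d\mu_t$. It remains to use $\dot R=-R\dot TR$.

(ii) We have $\hat p_\mu(\omega)-p_\mu(\omega)=Z^{-1}(\hat\Sigma-\Sigma)(R_\mu\delta_\omega)$. The map $\omega\mapsto R_\mu\delta_\omega\in\mathcal H$ has $\mathcal C^1$ norm at most $C/\lambda$, and $Z\ge c$. This proves the first bound. The second follows by integrating first variations along segments. ∎

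**Definition 1.** A *VarPro flow* is a narrowly continuous weak solution $(\mu_t)_{t\ge0}$ of
$$\partial_t\mu_t+\operatorname{div}(\mu_t\nabla\hat p_{\mu_t})=0.$$

Time $t$ here corresponds to time $t/Z$ for the gradient flow of the unnormalized reduced risk. A network of width $M$ evolves by $\dot\omega_i=\nabla\hat p_{\mu_t}(\omega_i)$, and its empirical measure $\mu_t=\frac1M\sum_i\delta_{\omega_i(t)}$ is a VarPro flow.

The field $\nabla\hat p_\mu(\omega)$ is continuous on the compact set $\mathcal P(\Omega)\times\Omega$. Flows therefore exist, by Peano's theorem for empirical initializations and by the Arzelà–Ascoli theorem in general. Our estimates hold for every flow, so uniqueness is not needed.

### 4.2 The ultra-fast diffusion

We need only smooth solutions of (3). The following statement is a classical counterpart of the results of [13].

**Proposition 2.** For every smooth positive density $q_0$, equation (3) has a unique smooth positive solution $(q_t)_{t\ge0}$, which forms a regular family. There is $c>0$ such that, for every $k$,
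$$\|q_t-\mu_\star\|_{\mathcal C^k}+\|\partial_tq_t\|_{\mathcal C^k}+\|b_t\|_{\mathcal C^k}\le C_ke^{-ct},\qquad\text{where }b_t=\nabla(wq_t^{-r}).$$

*Proof.* Write $w=c_\star\mu_\star^r$ and $y=q/\mu_\star$. The equation becomes
$$\mu_\star\partial_ty=c_\star r\operatorname{div}(\mu_\star y^{-r}\nabla y).$$
The maximum principle keeps $y$ between its initial extrema, where the equation is uniformly parabolic. Quasilinear theory [15, Chap. V] gives a unique global smooth solution. The Hölder and Schauder estimates, applied in charts on unit time intervals, bound all its derivatives uniformly in time.

By the Poincaré inequality for $\mu_\star$,
$$\frac d{dt}\int(y-1)^2d\mu_\star=-2c_\star r\int y^{-r}|\nabla y|^2d\mu_\star\le-c\int(y-1)^2d\mu_\star.$$
The inequality $\|f\|_s^2\le\|f\|_0\|f\|_{2s}$ extends the exponential decay to all derivatives of $y-1$, and hence to $b_t$ and $\partial_tq_t$. ∎

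## 5 Convergence of the VarPro flow

### 5.1 Transport of the relative risk

The semiconvexity constant of the reduced risk used in [4] diverges as $\lambda\to0$. We replace it with a bound on the variation of $\mathcal B(\mu|q)$ when both measures are moved by the same smooth field. This bound is uniform in $\lambda$ and holds for every $\mu$, including measures with atoms or holes.

**Proposition 3.** Let $q$ range in a regular family. There are $k$ and $C$ such that, for every $\mu\in\mathcal P(\Omega)$ and every smooth vector field $b$ with flow $\Psi_\tau$,
$$\frac d{d\tau}\Big|_{\tau=0}\mathcal B\big((\Psi_\tau)_\#\mu\,\big|\,(\Psi_\tau)_\#q\big)\le C\|b\|_{\mathcal C^k}\,\mathcal B(\mu|q).$$

*Proof.* The derivative exists by Lemma 4(i) and the smooth dependence of $p_q\in\mathcal C^1$ on $q$. By rescaling $\tau$, we may assume $\|b\|_{\mathcal C^k}\le1$ with $k$ large. Let $\tau>0$ be small.

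*Step 1: transport of the operators.* The operators $V_\tau f=f\circ\Psi_\tau$, their inverses and their adjoints are uniformly bounded on the finitely many Sobolev spaces used below. For a pseudodifferential operator $L$ of order $s'$, put $L_\tau=V_{-\tau}^*LV_{-\tau}$. On smooth functions,
$$\frac d{d\tau}L_\tau=-V_{-\tau}^*\big([L,b\cdot\nabla]-(\operatorname{div}b)L\big)V_{-\tau}.$$
By (F1), $\|L_\tau-L\|_{H^s\to H^{s-s'}}\le C\tau$. We apply this to $L=A$ and to $L=\sqrt w\,\Lambda^{-2\sigma}\sqrt w$. Since $\sqrt\Sigma$ is a norm equivalent to $\|\cdot\|_{-\sigma}$, we get
$$\begin{gathered}\langle A_\tau f,f\rangle\ge(1-C\tau)\langle Af,f\rangle,\qquad \Sigma(V_{-\tau}f)\le(1+C\tau)\Sigma(f),\\ \|(A_\tau-A)f\|_{-\sigma-m}\le C\tau\|f\|_{-\sigma}.\end{gathered}\tag{8}$$

*Step 2: change of variables.* Let $\mu'$ and $q'$ be the transported measures. Then $T_{\mu'}=V_\tau^*(\varepsilon A_\tau+\mu)V_\tau$, and similarly for $q'$. Set
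$$u=R_q\nu,\qquad u'=R_{q'}\nu,\qquad \tilde u=V_\tau u'=(\varepsilon A_\tau+q)^{-1}V_{-\tau}^*\nu.$$
We have $u'(\mu'-q')=V_\tau^*[\tilde u(\mu-q)]$. Also $\varepsilon A_\tau+\mu\ge(1-C\tau)T_\mu$ as quadratic forms, by (8). Therefore
$$Q_{\mu'}^*\big(u'(\mu'-q')\big)\le(1+C\tau)\,Q_\mu^*\big(\tilde u(\mu-q)\big).\tag{9}$$

*Step 3: comparison of covariances.* The outer weights may oscillate at scale $h$, so $\tilde u-u$ need not be small uniformly in $h$. We compare the covariances of $\tilde u$ and $u$ instead.

For $z\in\mathcal H^*$, let $g=R_qz$ and $g'=(\varepsilon A_\tau+q)^{-1}z$. Both belong to $\mathcal H\subset H^{-\sigma}$, and
$$g-g'=\varepsilon R_q(A_\tau-A)g'.$$
By (5) and (8), $\|g-g'\|_{-\sigma}\le C\tau\|g'\|_{-\sigma}$. Thus $\Sigma(g')\le(1+C\tau)\Sigma(g)$, and
$$\mathbf E\langle z,\tilde u\rangle^2=\Sigma(V_{-\tau}g')\le(1+C\tau)\Sigma(g)=(1+C\tau)\,\mathbf E\langle z,u\rangle^2.\tag{10}$$

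*Step 4: summation.* Let $(f_i)$ be an orthonormal basis of $\mathcal H$ for the form $Q_\mu$. Then
$$Q_\mu^*\big(\tilde u(\mu-q)\big)=\sum_i\langle f_i(\mu-q),\tilde u\rangle^2,$$
and the same holds for $u$. Apply (10) with $z=f_i(\mu-q)$ and sum over $i$. With (9) and (4), this gives $\mathcal B(\mu'|q')\le(1+C\tau)\mathcal B(\mu|q)$. ∎

### 5.2 Uniform convergence to the ultra-fast diffusion

We can now state the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $(q_t)$ solve (3) from a smooth positive density $q_0$, and let $b_t=\nabla(wq_t^{-r})$. There are $\lambda_0,c,C>0$ with the following property. For every $\lambda\le\lambda_0$, every $\hat\nu$ and every VarPro flow $(\mu_t)$,
$$\sup_{t\ge0}\mathcal B(\mu_t|q_t)+\int_0^\infty\!\!\int|\nabla\hat p_{\mu_t}-b_t|^2\,d\mu_t\,dt\le C\Theta,\tag{11}$$
where $\Theta=\mathcal B(\mu_0|q_0)+\eta^2+\zeta$. Consequently, for all $t\ge0$,
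$$\begin{gathered}\mathcal W_1(\mu_t,q_t)\le C\sqrt\Theta,\qquad \mathcal W_1(\mu_t,\mu_\star)\le C\big(e^{-ct}+\sqrt\Theta\big),\\ \mathcal F^\lambda(\mu_t)-\min\mathcal F^\lambda\le C\big(e^{-ct}+\Theta\big).\end{gathered}\tag{12}$$
In particular, $\sup_t\mathcal W_1(\mu_t,q_t)\le C\eta$ when $\hat\nu=\nu$ and $\mu_0=q_0$.

*Proof.* Write $\mathcal B_t=\mathcal B(\mu_t|q_t)$, $P_t=wq_t^{-r}$, $\xi_t=\xi_{q_t}$, $v_t=\nabla\hat p_{\mu_t}$ and $\mathcal E=\hat{\mathcal F}^\lambda-\mathcal F^\lambda$. Consider the modulated energy
$$\begin{aligned}\mathcal G(t)&=\hat{\mathcal F}^\lambda(\mu_t)-\mathcal E(\mu_0)-\mathcal F^\lambda(q_t)+\int P_t\,d(\mu_t-q_t)\\&=\mathcal B_t-\int\xi_t\,d(\mu_t-q_t)+\mathcal E(\mu_t)-\mathcal E(\mu_0).\end{aligned}$$
Proposition 1 and Lemmas 3 and 4 give
$$|\mathcal G(t)-\mathcal B_t|\le\tfrac12\mathcal B_t+C(\eta^2+\zeta).\tag{13}$$

We omit the index $t$ in the next identities. By Lemma 4(i),
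$$\mathcal G'=-\int|v|^2d\mu+\int b\cdot\nabla p_q\,dq+\int\partial_tP\,d(\mu-q)+\int b\cdot v\,d\mu-\int|b|^2dq.$$
Let $\mathcal T$ be the derivative in Proposition 3 for the triple $(\mu_t,q_t,b_t)$. Since $\partial_tq=-\operatorname{div}(qb)$,
$$\mathcal T=-\int b\cdot\nabla p_\mu\,d\mu+\int b\cdot\nabla p_q\,dq+\int(\partial_tp_q+b\cdot\nabla p_q)\,d(\mu-q).$$
Subtracting, and using $p_q=P+\xi$ and $\nabla P=b$, we obtain
$$\mathcal G'+\int|v-b|^2d\mu=\mathcal T+\int b\cdot\nabla(p_\mu-\hat p_\mu)\,d\mu-\int(\partial_t\xi+b\cdot\nabla\xi)\,d(\mu-q).$$

Every term on the right contains $b$ or $\partial_tq$, which decay by Proposition 2.

- Proposition 3 bounds the first term by $Ce^{-ct}\mathcal B_t$.
- Lemma 4(ii) bounds the second by $Ce^{-ct}\zeta$.
- Proposition 1 gives $\|\partial_t\xi+b\cdot\nabla\xi\|_{\mathcal C^{k_0}}\le Ce^{-ct}\eta$. Lemma 3 then bounds the third by $Ce^{-ct}\eta\sqrt{\mathcal B_t}$.

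By (13), we can choose $C_1$ so that $\tilde{\mathcal G}=\mathcal G+C_1(\eta^2+\zeta)$ is comparable to $\mathcal B_t+\eta^2+\zeta$. We have shown that
$$\tilde{\mathcal G}'+\int|v-b|^2d\mu\le Ce^{-ct}\,\tilde{\mathcal G}.$$
The coefficient is integrable on $[0,\infty)$, so Grönwall's lemma gives (11). The two Wasserstein bounds follow from Lemma 3 and Proposition 2.

Finally, $p_{q_t}$ differs from a constant by $O(\eta+e^{-ct})$ in $\mathcal C^{k_0}$. By Lemma 3, every $\mu$ satisfies
$$\big|\mathcal F^\lambda(\mu)-\mathcal F^\lambda(q_t)-\mathcal B(\mu|q_t)\big|\le\tfrac12\mathcal B(\mu|q_t)+C(\eta^2+e^{-2ct}).$$
Applying the upper bound to $\mu_t$ and the lower bound to a minimizer completes the proof of (12). ∎

### 5.3 Networks of finite width

It remains to estimate $\Theta$ for finite random networks. The relevant width is $h^{-n}\asymp\lambda^{-n/m}$, the effective dimension of the ridge regression.

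**Theorem 3.** In the setting of Theorem 2, assume $\mathbf E\|\nu\|_{\mathcal H^*}^4<\infty$. Train on $N$ outputs given by independent copies of $\nu$, starting from $M$ features drawn independently from $q_0$. Let $\mathbb E$ denote the expectation over these draws. If $Mh^n\ge1$, then
$$\mathbb E\,\Theta\le C\Big(\eta^2+\frac1{Mh^n}+h^{-2\sigma_+}e^{-cMh^n}+\frac1{\lambda^2\sqrt N}\Big).\tag{14}$$
Suppose now that $\sigma\le0$, which includes feature distillation. Along any sequence of parameters with $\lambda\to0$, $\lambda^4N\to\infty$ and $t\to\infty$,
$$\frac{\mathcal L^\lambda(\mu_t)}{\min\mathcal L^\lambda}\to1\ \text{ in probability}\quad\Longleftrightarrow\quad M\lambda^{n/m}\to\infty.$$

*Proof.* The empirical covariance is an average of $N$ independent rank-one operators. Its mean square error in Hilbert–Schmidt norm is at most $\mathbf E\|\nu\|^4_{\mathcal H^*}/N$, so $\mathbb E\zeta\le C\lambda^{-2}N^{-1/2}$. Together with Lemma 5 below, this gives (14).

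By Theorem 1, $\min\mathcal F^\lambda$ has a finite positive limit. If $Mh^n\to\infty$, the ratio thus tends to one by (12) and (14). If $Mh^n$ is bounded along a subsequence, (7) keeps the ratio away from one. ∎

The proof used the following estimate. Its second step is the intrinsic dimension argument of Minsker [17] and Tropp [27]. For random features, this argument usually requires a width $h^{-n}|\log h|$ (see [3]). For $\sigma\le0$ we avoid the logarithm by allowing a few badly sampled directions and counting them at every scale.

**Lemma 5.** Let $\hat\mu$ be the empirical measure of $M\ge h^{-n}$ independent samples of a smooth positive density $q$. Then
$$\mathbb E\,\mathcal B(\hat\mu|q)\le C\big((Mh^n)^{-1}+h^{-2\sigma_+}e^{-cMh^n}\big).$$

*Proof.* *Step 1: reduction.* Equip $\mathcal H$ with the inner product of $Q_q$. Evaluation at $\omega$ is represented by $k_\omega=R_q\delta_\omega$. By (F2) and (F3), for every $\varepsilon>0$,
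$$Q_q(k_\omega)\le\sum_j(\varepsilon\ell_j^m+\min q)^{-1}\le D:=C_0\,\varepsilon^{-n/m}.$$
The operator $J=\int k_\omega\otimes k_\omega\,dq$ satisfies $0\preceq J\preceq I$ and $\operatorname{tr}J\le D$. The form $Q_{\hat\mu}$ is represented by $I+U$, where
$$U=\frac1M\sum_{i=1}^M(k_{\omega_i}\otimes k_{\omega_i}-J),\qquad \mathbb EU=0,\qquad \mathbb EU^2\preceq\frac DMJ.$$

Let $S=\mathbf E\,u\otimes u$ with $u=R_q\nu$. Then $\operatorname{tr}S=\mathcal L^\lambda(q)\le CZ$, and
$$\|S\|=\sup_{f\neq0}\frac{\Sigma(f)}{Q_q(f)}\le C\max(1,h^{2\sigma}).$$
Since $Z\ge ch^{-\beta}$, we get $\|S\|D\le CZh^{-2\sigma_+}$.

Denote by $x_i>0$ the eigenvalues of $I+U$. By (4),
$$Z\,\mathcal B(\hat\mu|q)=\operatorname{tr}\big(SU^2(I+U)^{-1}\big)\le2\operatorname{tr}(SU^2)+\|S\|\sum_{x_i<1/2}x_i^{-1}.$$
The first term has expectation at most $CZD/M$. It therefore suffices to show that
$$\mathbb E\sum_{x_i<1/2}x_i^{-1}\le CDe^{-cM/D}.\tag{15}$$

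*Step 2: one scale.* Let $\mathfrak n(\varepsilon)=\#\{i:x_i<1/2\}$. For independent centered symmetric matrices $Y_i\preceq I$,
$$\mathbb E\operatorname{tr}e^{\sum_iY_i}\le\operatorname{tr}e^{\sum_i\log\mathbb Ee^{Y_i}}\le\operatorname{tr}e^{\sum_i\mathbb EY_i^2}.$$
The first inequality is [27, Lemma 3.5.1]. The second uses $e^x\le1+x+x^2$ for $x\le1$.

Take $\theta=M/(4D)$. Each summand of $-\theta U$ is at most $J/(4D)\preceq I$. Applying the inequality to finite-dimensional compressions and passing to the limit gives
$$\mathbb E\operatorname{tr}\big(e^{-\theta U}+\theta U-I\big)\le\operatorname{tr}\big(e^{MJ/(16D)}-I\big)\le De^{M/(16D)}.$$
The operator on the left is nonnegative. Since $M/D\ge1/C_0$, each eigenvalue $x_i<1/2$ contributes at least $ce^{\theta/2}$ to its trace. Hence
$$\mathbb E\,\mathfrak n(\varepsilon)\le CDe^{-M/(16D)}.\tag{16}$$
The same argument applies with regularization $s\varepsilon$, for any $s\ge1$, and $D$ replaced by $Ds^{-n/m}$.

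*Step 3: all scales.* We indicate the regularization by a superscript. For $s\ge1$, let $f\ne0$ lie in the span of the eigenvectors with $x_i<1/(2s)$. Then
$$Q_{\hat\mu}^{s\varepsilon}(f)\le s\,Q^\varepsilon_{\hat\mu}(f)<\tfrac12Q_q^\varepsilon(f)\le\tfrac12Q_q^{s\varepsilon}(f).$$
By the min–max principle, there are at most $\mathfrak n(s\varepsilon)$ such eigenvalues. Consequently
$$\sum_{x_i<1/2}x_i^{-1}\le2\,\mathfrak n(\varepsilon)+2\int_1^\infty\mathfrak n(s\varepsilon)\,ds.$$
By (16), the integrand has expectation at most $CD\exp(-Ms^{n/m}/(16D))$. Integrating proves (15). ∎

We finally specialize to the networks of Appendix A. For distillation they have $n=d-1$, $m=d+2$, $\sigma=0$ and $r=(d+5)/(d+2)$. Combining (12) and (14) gives the following statement.

**Corollary 1 (Distillation of ReLU features).** Let the inputs be standard Gaussian in $\mathbb R^d$, $d\ge2$. Draw $N$ teacher neurons independently from a smooth positive density $\bar\mu$ on $\mathbb S^{d-1}/\{\pm1\}$. Train a ReLU student with an unpenalized linear skip connection to reproduce them, starting from $M$ independent uniform features. Then, for all $t\ge0$ and $\lambda\le\lambda_0$,
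$$\mathbb E\,\mathcal W_1\bigg(\mu_t,\ \frac{\bar\mu^{\frac{d+2}{d+5}}}{\int\bar\mu^{\frac{d+2}{d+5}}d\pi}\bigg)\le C\Big(e^{-ct}+\lambda^{\frac1{d+2}}+\big(M\lambda^{\frac{d-1}{d+2}}\big)^{-1/2}+\lambda^{-1}N^{-1/4}\Big).$$
The learned density equals the teacher's only when $\bar\mu$ is uniform.

**Remark 1 (Order of the limits).** The teacher has to be wide relative to the regularization. For fixed $N$ and $\lambda=0$, the distillation risk is $\frac1N\sum_j1/\mu(\{\bar\omega_j\})$, which is minimized by copying the teacher. Corollary 1 describes the opposite regime, in which individual teacher neurons are not resolved. It allows $M\ll N$, as in compression.

**Remark 2 (Removing the bias).** Weighting the output of each teacher neuron $\bar\omega$ by $\bar\mu(\bar\omega)^{1-n/m}$ in (1) gives $w\propto\bar\mu^{\,r}$. Theorem 2 then applies with $\mu_\star=\bar\mu$.

## Conclusion

We have described the small-regularization limit of VarPro for two-layer networks with many outputs. The features follow a weighted ultra-fast diffusion with exponent $r=2-(n-2\sigma)_+/m$. For regular outer weights, the exponent is the one found in [4]. For rough outer weights, and in particular for feature distillation, it depends on the activation, and the student learns a flattened version of the teacher distribution.

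We mention three limitations of the analysis.

- The condition $N\gg\lambda^{-4}$ comes from a crude perturbation bound, and we do not expect it to be sharp. Our results do not cover a single output with rough outer weights.
- The loss is taken over the data distribution, the teacher density is smooth and positive, and the constants depend on the dimension.
- The commutator estimates require a kernel with polynomial spectral decay. Analytic activations would need a different argument.

## A Feature maps satisfying Assumption 1

**ReLU networks with a skip connection.** Let $\rho$ be the standard Gaussian distribution on $\mathbb R^d$. Consider neurons $\mathrm{ReLU}(\omega^\top x)$ with $\omega\in\mathbb S^{d-1}$, and add to each output an unpenalized linear function of $x$. We have $\mathrm{ReLU}(s)=(|s|+s)/2$, and even functions are orthogonal to linear ones in $L^2(\rho)$. Eliminating the linear term therefore gives exactly (1), with $\phi(\omega,x)=\frac12|\omega^\top x|$. This feature map is defined on $\Omega=\mathbb S^{d-1}/\{\pm1\}$, and the flow on the sphere projects onto the flow on $\Omega$.

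The kernel is invariant under $G=SO(d)$. Its integral operator is a multiple of the square of the cosine transform. By the Funk–Hecke formula [22], its eigenvalue on spherical harmonics of even degree $k$ is
$$c_d\left(\frac{\Gamma\big(\frac{k-1}2\big)}{\Gamma\big(\frac{k+d+1}2\big)}\right)^2>0.$$
By the expansion of a ratio of Gamma functions [19], this has a full asymptotic expansion in powers of $1/k$, with leading order $k^{-(d+2)}$. Its power $-1/(d+2)$ thus has a full expansion in the powers $1,0,-1,\dots$ of $\sqrt{1+k(k+d-2)}$, which is the eigenvalue of $\sqrt{1-\Delta}$. The corresponding operator $\Lambda$ is an asymptotic sum of powers of $\sqrt{1-\Delta}$, so it is classical and elliptic of order one [23]. Assumption 1 holds with $n=d-1$ and $m=d+2$.

**Radial basis functions.** Let $\Omega=\mathbb T^n$, let $\rho$ be uniform on the torus, and let $\phi(\omega,x)=\sum_{z\in\mathbb Z^n}e^{-|\omega-x+z|}$. Convolution with this function is a multiple of $(1-\Delta)^{-(n+1)/2}$. Assumption 1 holds with $\Lambda$ proportional to $\sqrt{1-\Delta}$ and $m=2n+2$. Distillation then learns a density proportional to $\bar\mu^{(2n+2)/(3n+4)}$.
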